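\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\F}{F}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\T}{T}
\DeclareMathOperator{\tr}{tr}
\def\ba{\pmb{a}}
\def\bb{\pmb{b}}
\def\bc{\pmb{c}}
\def\bv{\pmb{v}}
\def\bw{\pmb{w}}
\def\bz{\pmb{z}}
\def\bbC{\mathbb{C}}
\def\bbH{\mathbb{H}}
\def\bbP{\mathbb{P}}
\def\bbV{\mathbb{V}}
\def\scrR{\mathscr{R}}
\def\cD{\mathcal{D}}
\def\cS{\mathcal{S}}
\def\cX{\mathcal{X}}
\def\ee{\mathrm{e}}

\title{Closing the duality gap in rational minimax approximation\\ of matrix-valued functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

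\begin{document}
\maketitle

\begin{abstract}
We consider the best approximation of data $F(x_\ell)\in\bbC^{s\times t}$, $1\le\ell\le m$, in the maximum Frobenius norm, by rational matrices $P/q$ with a scalar denominator of degree at most $d$. Zhang, Zhang, Zhang and Han showed that a Lagrange dual problem delivers the best approximant under a condition of Ruttan type, which can fail. We dispense with this condition by letting the dual weights be sums of squared moduli of forms of degree $k$ in the coefficients of $q$ alone; their dual is the case $k=0$. For numerator degrees at least $d-1$ and arbitrary data, the relative duality gap is at most $\epsilon$ once $k$ is of order
$$
\frac d\epsilon\Big(\Lambda+m\log\frac{2d}\epsilon\Big),
$$
and an approximant within the factor $1+\epsilon$ of a positive optimum is obtained from the dual solution. Here $\Lambda$ depends only on the nodes; it is $O(m)$ for a fixed geometric progression and $O(m\log m)$ for equispaced points. The bound involves neither the data, the matrix size nor the numerator degrees, and for fixed $d$ the dual problem has polynomial size. Scalar examples of type $(1,1)$ show that the linear growth in $m$ is necessary.
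\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Let $\cX=\{x_\ell\}_{\ell=1}^m$ consist of distinct complex numbers, and let a matrix $F(x_\ell)=[f_{ij}(x_\ell)]\in\bbC^{s\times t}$ be attached to each of them. Write $\bbP_n$ for the complex polynomials of degree at most $n$. Given nonnegative integers $n_{ij}$ and $d$ with $m\ge\max_{i,j}n_{ij}+d+2$, the admissible approximants are
$$
\scrR_{(s,t)}:=\big\{R=P/q:\ P=[p_{ij}],\ p_{ij}\in\bbP_{n_{ij}},\ 0\not\equiv q\in\bbP_d\big\},
$$
and the matrix-valued rational minimax problem is
\begin{equation}\label{eq:best}
\eta_\infty:=\inf_{R\in\scrR_{(s,t)}}e(R),\qquad e(R):=\max_{1\le\ell\le m}\|F(x_\ell)-R(x_\ell)\|_{\F}^2 .
\end{equation}
Approximants with a common denominator are used in the modeling of linear systems and in nonlinear eigenvalue problems; see \cite{gogu,zgz}.

Problem \eqref{eq:best} is not convex when $d\ge1$. Extending the scalar theory of \cite{zyyz}, Zhang, Zhang, Zhang and Han \cite{zzzh} attach a weight $w_\ell$ to each node and maximize
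\begin{equation}\label{eq:d0}
d_0(\bw):=\min\Big\{\sum_\ell w_\ell\|F(x_\ell)q(x_\ell)-P(x_\ell)\|_{\F}^2:\ \sum_\ell w_\ell|q(x_\ell)|^2=1\Big\}
\end{equation}
over the probability simplex. Every value of $d_0$ is a lower bound for $\eta_\infty$. Their main theorem \cite[Theorem 4.1]{zzzh} concerns a maximizer $\bw^*$ and a pair $(P^*,q^*)$ attaining $d_0(\bw^*)$, with $q^*$ nonzero on $\cX$. It states that if
\begin{equation}\label{eq:cond}
e(P^*/q^*)=d_0(\bw^*),
\end{equation}
then there is no duality gap and $P^*/q^*$ solves \eqref{eq:best}. This generalizes a sufficient condition of Ruttan \cite{rutt}; see also \cite{this}. Zhang \cite{zhang} has since shown that, for scalar data, Ruttan's condition is necessary when the number of extreme points is minimal. Zhang and Zhang \cite{zz} have shown that, whenever \eqref{eq:best} has a solution, the absence of a gap is equivalent to a matrix-valued Ruttan condition.

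These results leave aside the data for which the condition fails. For such data no choice of constant weights gives a tight bound, so the dual problem has to be enlarged. Polynomial multipliers are the standard means of doing so. They go back, in the Hermitian setting, to Quillen \cite{quil}, and they underlie the complex Lasserre hierarchy \cite{jomo}. A direct application to \eqref{eq:best} makes the multipliers depend on all the numerator coefficients, whose number grows with $s$, $t$ and $n_{ij}$. Moreover, general degree bounds such as \cite{bamo,hvz} control an additive error, with constants that depend on the polynomials defining the problem. In rational approximation $\eta_\infty$ is often many orders of magnitude smaller than the data, and a relative bound is needed.

{\it Contributions}.
We let the weights depend on the denominator only. This gives dual problems of levels $k=0,1,\dots$, with values $d_0^*\le d_1^*\le\dots\le\eta_\infty$, in which the numerators still enter through a least-squares term. Relaxations that lift only one group of variables are known in robust control \cite{blim} and in entanglement theory \cite{dps}. What we add is the following analysis.
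\begin{itemize}
\item[1).] Duality and recovery for arbitrary data, when $1\le d\le1+\min_{i,j}n_{ij}$:
\begin{itemize}
\item the inequality $\eta_\infty\le(1+\epsilon)d_k^*$ at an explicit level that is independent of $F$, $s$, $t$ and $n_{ij}$ (Theorem \ref{thm:main}(i));
\item a construction, from the dual solution, of an approximant with $e(R)\le(1+\epsilon)d_k^*$ whenever $\eta_\infty>0$ (Theorem \ref{thm:main}(ii));
\item a version of \eqref{eq:cond} that is both necessary and sufficient for global optimality (Corollary \ref{cor:iff}).
\end{itemize}
\item[2).] Size of the dual problem:
\begin{itemize}
\item for fixed $d$, the dual problem at that level has polynomial size;
\item the level must grow linearly with $m$, already for scalar functions of type $(1,1)$ and on node sets for which our upper bound is $O(m)$ (Theorem \ref{thm:lower}).
\end{itemize}
\end{itemize}
The proof maximizes a product of powers of linear forms and uses the optimality conditions at the maximizer. This device comes from Ortega-Moreno's proof \cite{orte} of Ball's complex plank theorem \cite{ball}. Multiplying a relaxed solution by a polynomial to bring it close to rank one is the reweighting idea of \cite{bks}. Here each factor is measured in the norm of a different disc, and a telescoping estimate along chains of discs gives relative accuracy near all nodes at once.

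{\it Paper organization}. Section \ref{sec:dual} defines the dual problems and proves weak duality. Section \ref{sec:recover} turns a dual solution into an approximant. The main theorem is in Section \ref{sec:strong}, the lower bound is in Section \ref{sec:lower}, and Section \ref{sec:concl} concludes.

{\it Notation}. We follow \cite{zzzh} where possible.
\begin{itemize}
\item Column vectors are bold, $\bullet^{\HH}$ is the conjugate transpose, and $A\succeq0$ means that $A$ is Hermitian positive semi-definite.
\item The imaginary unit is ${\tt i}$, and $\ee$ is Euler's number.
\item The geometry of the nodes enters through
\begin{equation}\label{eq:Lambda}
\Lambda(\cX):=\sum_{\ell=1}^m\log_2\frac{\varrho_\ell}{\sigma_\ell},
\end{equation}
where $\sigma_\ell:=\min_{j\ne\ell}|x_j-x_\ell|$, $\varrho_1:=\max_j|x_j-x_1|$, and $\varrho_\ell:=|x_\ell-x_1|$ for $\ell\ge2$. Any node may be labeled $x_1$. Note that $\max\{\sigma_1,\sigma_\ell\}\le\varrho_\ell\le\varrho_1$.
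\end{itemize}

\section{The dual problem with denominator-dependent weights}\label{sec:dual}
\subsection{Representation of the weights}
Collect the monomial coefficients of the numerators in $\ba\in\bbC^n$, where $n=\sum_{i,j}(n_{ij}+1)$, and those of $q$ in $\bb=[b_0,\dots,b_d]^{\T}$. Then
$$
Q_\ell:=q(x_\ell),\qquad E_{\ell ij}:=f_{ij}(x_\ell)q(x_\ell)-p_{ij}(x_\ell)
$$
are linear forms in $(\ba,\bb)$. If $e(R)<\infty$, we may cancel common factors and assume that $q$ has no zero in $\cX$.

Let $\bbH_k$ be the space of homogeneous polynomials of degree $k$ in $\bb$, and let $\bv_k$ be the vector of its $\binom{k+d}{d}$ monomials. Put
$$
\bz_k:=\begin{bmatrix}\ba\otimes\bv_k\\ \bv_{k+1}\end{bmatrix},\qquad\text{so that}\quad \bz_0=\begin{bmatrix}\ba\\ \bb\end{bmatrix},
$$
and let $\bbV_k\supset\bbH_{k+1}$ be the span of the entries of $\bz_k$. A vector $\bc$ of the same length as $\bz_k$ defines a linear functional $\lambda_{\bc}$ on $\bbV_k$ by $\lambda_{\bc}(\bz_k)=\bc$, read entrywise. For $v\in\bbH_k$, the {\it contraction} of $\bc$ by $v$ is the pair $(P,q)$ with coefficient vector $\lambda_{\bc}(v\bz_0)$. It satisfies
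\begin{equation}\label{eq:contraction}
q(x_\ell)=\lambda_{\bc}(Q_\ell v),\qquad f_{ij}(x_\ell)q(x_\ell)-p_{ij}(x_\ell)=\lambda_{\bc}(E_{\ell ij}v).
\end{equation}
For $k=0$ and $v=1$ it is the pair with coefficient vector $\bc$.

The probability simplex is replaced by the compact convex set
$$
\cS_k:=\Big\{W=(W_1,\dots,W_m):\ W_\ell\succeq0\text{ of order }\tbinom{k+d}{d},\ \sum_\ell\tr W_\ell=1\Big\},
$$
and the weight of $x_\ell$ is $w_\ell(\bb):=\bv_k^{\HH}W_\ell\bv_k$. Define Hermitian matrices $A_W$ and $B_W$ by the identities
\begin{equation}\label{eq:AB}
\bz_k^{\HH}A_W\bz_k=\sum_\ell w_\ell(\bb)\sum_{i,j}|E_{\ell ij}|^2,\qquad
\bz_k^{\HH}B_W\bz_k=\sum_\ell w_\ell(\bb)|Q_\ell|^2 .
\end{equation}
The entries of $\bz_k$ are distinct monomials, so these matrices are uniquely determined and depend linearly on $W$. If we write $w_\ell=\sum_\nu|v_{\ell\nu}|^2$ with $v_{\ell\nu}\in\bbH_k$, uniqueness gives
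\begin{equation}\label{eq:ABc}
\bc^{\HH}A_W\bc=\sum_{\ell,\nu,i,j}|\lambda_{\bc}(E_{\ell ij}v_{\ell\nu})|^2,\qquad
\bc^{\HH}B_W\bc=\sum_{\ell,\nu}|\lambda_{\bc}(Q_\ell v_{\ell\nu})|^2 .
\end{equation}
In particular, $A_W\succeq0$ and $0\ne B_W\succeq0$.

\subsection{The dual problem of level $k$ and weak duality}
The dual function of level $k$ and the dual value are
\begin{equation}\label{eq:dual}
d_k(W):=\inf_{\bc^{\HH}B_W\bc=1}\bc^{\HH}A_W\bc=\max\{\eta:\ A_W-\eta B_W\succeq0\},\qquad d_k^*:=\sup_{W\in\cS_k}d_k(W).
\end{equation}
As in \cite{zzzh}, one maximizes the smallest eigenvalue of a positive semi-definite pencil. For $k=0$ the dual function is \eqref{eq:d0}.

\begin{theorem}\label{thm:weak}
The supremum in \eqref{eq:dual} is attained, and $0\le d_k^*\le d_{k+1}^*\le\eta_\infty$ for every $k\ge0$.
\end{theorem}
\begin{proof}
Let $W\in\cS_k$ and $\eta>\eta_\infty$. The inequalities $\sum_{i,j}|E_{\ell ij}|^2<\eta|Q_\ell|^2$, $1\le\ell\le m$, hold on a nonempty open set of pairs $(\ba,\bb)$. Some $w_\ell$ is a nonzero polynomial in the real and imaginary parts of $\bb$, and so is positive at a point of this set. By \eqref{eq:AB}, $A_W-\eta B_W\not\succeq0$. Hence $d_k^*\le\eta_\infty$.

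The pairs $(W,\eta)\in\cS_k\times[0,\eta_\infty]$ with $A_W-\eta B_W\succeq0$ form a nonempty compact set, which gives attainment. Finally, $A_W-\eta B_W\succeq0$ means that $\bz_k^{\HH}(A_W-\eta B_W)\bz_k$ is a sum of squared moduli of elements of $\bbV_k$. Multiplying all the weights by $|b_0|^2$ gives the same property at level $k+1$.
\end{proof}

We next describe $d_k^*$ by semi-inner products on $\bbV_k$, that is, by positive semi-definite Hermitian forms. These correspond to the matrices $X=\sum_\mu\bc_\mu\bc_\mu^{\HH}\succeq0$ through
\begin{equation}\label{eq:sip}
\langle g,g'\rangle=\sum_\mu\lambda_{\bc_\mu}(g)\overline{\lambda_{\bc_\mu}(g')},\qquad\|g\|^2=\langle g,g\rangle .
\end{equation}

\begin{proposition}\label{prop:mult}
Let $k\ge0$.
\begin{itemize}
\item[(i)] There is a semi-inner product \eqref{eq:sip}, not identically zero on $\bbH_{k+1}$, such that
\begin{equation}\label{eq:relaxed}
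\sum_{i,j}\|E_{\ell ij}v\|^2\le d_k^*\,\|Q_\ell v\|^2,\qquad v\in\bbH_k,\ 1\le\ell\le m,
\end{equation}
and $(A_{W^*}-d_k^*B_{W^*})\bc_\mu=0$ for every $\mu$ and every maximizer $W^*$ of \eqref{eq:dual}.
\item[(ii)] If some semi-inner product satisfies $\sum_{i,j}\|E_{\ell ij}v\|^2<\eta\|Q_\ell v\|^2$ for all $\ell$ and all $0\ne v\in\bbH_k$, then $d_k^*<\eta$.
\end{itemize}
\end{proposition}
\begin{proof}
By \eqref{eq:ABc},
\begin{equation}\label{eq:trace}
\tr\big(X(A_W-\eta B_W)\big)=\sum_{\ell,\nu}\Big(\sum_{i,j}\|E_{\ell ij}v_{\ell\nu}\|^2-\eta\|Q_\ell v_{\ell\nu}\|^2\Big).
\end{equation}
Under the hypothesis of (ii) this is negative for every $W\in\cS_k$, which proves (ii).

For (i), none of the matrices $A_W-d_k^*B_W$ is positive definite, since otherwise $d_k(W)>d_k^*$. Apply the minimax theorem to \eqref{eq:trace} with $\eta=d_k^*$, $W\in\cS_k$ and $X\succeq0$, $\tr X=1$. It gives one $X$ for which \eqref{eq:trace} is nonpositive for all $W$. Taking a single nonzero weight, proportional to $|v|^2$, gives \eqref{eq:relaxed}. Taking $W=W^*$, for which $A_{W^*}-d_k^*B_{W^*}\succeq0$, shows that every $\bc_\mu$ is a null vector.

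Suppose the seminorm vanishes on $\bbH_{k+1}$. By \eqref{eq:relaxed} it then vanishes on every $E_{\ell ij}v$, and hence on every $p_{ij}(x_\ell)v$. Since $m>n_{ij}$, the forms $p_{ij}(x_\ell)$ span all linear forms in $\ba$. So the seminorm vanishes on $\bbV_k$, contrary to $\tr X=1$.
\end{proof}

\section{From a dual solution to an approximant}\label{sec:recover}
Throughout this section $d\ge1$ and $0<\epsilon\le1$. We look for $v\in\bbH_k$ such that all the $Q_\ell v$ are nearly parallel to one unit vector $u$. Pairing with $u$ will then turn \eqref{eq:relaxed} into an error bound for a single pair $(P,q)$.

\subsection{A family of discs}
For a disc $D$ with center $z$ and radius $r$, equip $\bbP_d$ with the Hilbert norm
$$
\|p\|_D^2:=\frac1{2\pi}\int_0^{2\pi}|p(z+r\ee^{{\tt i}\theta})|^2\,{\rm d}\theta=\sum_{i=0}^d\Big|\frac{p^{(i)}(z)}{i!}\Big|^2r^{2i}.
$$
The space $\bbH_1$ is the dual of $\bbP_d$, and $\|L\|_D$ denotes the dual norm of $L\in\bbH_1$. If $D$ is centered at $x_\ell$, then $\|Q_\ell\|_D=1$.

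Put $r_j:=6d\varrho_1 2^{-j/(2d)}$ for $j\ge0$. Let $\cD$ consist, for each $\ell$, of the discs with center $x_\ell$ and consecutive radii $r_j$, running from the smallest $r_j\ge6d\varrho_\ell$ down to the largest $r_j\le\epsilon\sigma_\ell/(60d^2)$. Denote the smallest disc about $x_\ell$ by $D_\ell$, and the largest disc about $x_1$ by $D_0$. Since $\sigma_1\le\varrho_\ell\le\varrho_1$, the largest radius used at $x_\ell$ is also used at $x_1$.

There are at most $2d\log_2\big(360d^3\varrho_\ell/(\epsilon\sigma_\ell)\big)+3$ discs about $x_\ell$. Therefore
\begin{equation}\label{eq:count}
|\cD|\le2d\Big(\Lambda(\cX)+m\log_2\frac{2^{10}d^3}{\epsilon}\Big)\le20d\Big(\Lambda(\cX)+m\log_2\frac{2d}\epsilon\Big).
\end{equation}

\subsection{An extremal product of linear forms}\label{sbsec:product}
Fix integers $N\ge800$ and $k\ge N|\cD|-1$, and a semi-inner product that is not identically zero on $\bbH_{k+1}$. The powers of linear forms span $\bbH_{k+1}$, so $\|L_*^{k+1}\|>0$ for some $L_*\in\bbH_1$. Put $h=L_*^{k+1-N|\cD|}$. Among the products
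\begin{equation}\label{eq:u}
u=h\prod_{D\in\cD}L_D^N,\qquad L_D\in\bbH_1,\quad\|L_D\|_D=1,
\end{equation}
choose one with the largest seminorm. This maximum is positive, because a nonzero multiple of $L_*^{k+1}$ has the form \eqref{eq:u}. Rescale $h$ so that $\|u\|=1$, and put $\lambda:=\langle\,\cdot\,,u\rangle$.

Let $q_D\in\bbP_d$ be the polynomial with $\|q_D\|_D=1$ and $L_D(q_D)=1$. We call $K\in\bbH_1$ {\it tangent at} $D$ if $K(q_D)=0$. Equivalently, $K$ is orthogonal to $L_D$ for the dual inner product of $D$. For any forms $K_D$ tangent at $D$, the maximality of $u$ gives
\begin{equation}\label{eq:master}
\Big\|u\prod_{D\in\cD}\Big(1+\frac{K_D}{L_D}\Big)^N\Big\|\le\prod_{D\in\cD}\big(1+\|K_D\|_D^2\big)^{N/2}.
\end{equation}
Here and below the denominators cancel against factors of $u$, so the expressions belong to $\bbH_{k+1}$.

\begin{lemma}\label{lem:opt}
The following statements hold.
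\begin{itemize}
\item[(i)] $\lambda(uL/L_D)=L(q_D)$ for all $L\in\bbH_1$ and $D\in\cD$.
\item[(ii)] If $K$ and $K'$ are tangent at distinct discs $D$ and $D'$, then
$$\Big|\lambda\Big(\frac{uKK'}{L_DL_{D'}}\Big)\Big|\le\frac1N\|K\|_D\|K'\|_{D'}.$$
\item[(iii)] If $K_D$ is tangent at $D$ for each $D$, and $\sum_D\|K_D\|_D^2\le7$, then
$$\Big\|u\prod_D\Big(1+\frac{K_D}{L_D}\Big)-u\Big\|\le\delta:=\sqrt{50/N}\le\frac14 .$$
\end{itemize}
\end{lemma}
\begin{proof}
Let $K$ and $K'$ be as in (ii), both of norm one, and consider the polynomial
$$
\psi(\zeta,\zeta')=\lambda\Big(u\Big(1+\frac{\zeta K}{L_D}\Big)^N\Big(1+\frac{\zeta'K'}{L_{D'}}\Big)^N\Big).
$$
We have $\psi(0,0)=1$, and $|\psi|\le(1+|\zeta|^2)^{N/2}(1+|\zeta'|^2)^{N/2}$ by \eqref{eq:master}. Hence the linear part of $\psi$ vanishes, and $\lambda(uK/L_D)=0$. Since $L-L(q_D)L_D$ is tangent at $D$, (i) follows.

The quadratic part $\psi_2$ then satisfies ${\rm Re}\,\psi_2\le\frac N2(|\zeta|^2+|\zeta'|^2)$. Rotating both variables gives the same bound for $|\psi_2|$. By Cauchy's estimate on $|\zeta|=|\zeta'|=1$, the coefficient of $\zeta\zeta'$ has modulus at most $N$. This coefficient equals $N^2\lambda(uKK'/(L_DL_{D'}))$, which proves (ii).

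For (iii), we use the identity
$$
1+y=\frac1{2\pi}\int_0^{2\pi}\Big(1+\frac{2\ee^{{\tt i}\theta}}Ny\Big)^N(1+\cos\theta)\,{\rm d}\theta ,
$$
whose right side is an average with respect to a probability measure. Apply it to every factor of
$$
g(\zeta):=u\prod_D\Big(1+\frac{\zeta K_D}{L_D}\Big)=u+\sum_{i\ge1}g_i\zeta^i .
$$
The triangle inequality and \eqref{eq:master} give
$$
\|g(\zeta)\|^2\le\prod_D\Big(1+\frac{4|\zeta|^2\|K_D\|_D^2}{N^2}\Big)^N\le\ee^{28|\zeta|^2/N}.
$$
Parseval's identity on the circle $|\zeta|^2=N/28$ yields $\sum_{i\ge1}\|g_i\|^2(N/28)^i\le\ee-1$. By the Cauchy--Schwarz inequality and $N\ge800$,
\[
\|g(1)-u\|^2\le(\ee-1)\sum_{i\ge1}\Big(\frac{28}N\Big)^i=\frac{28(\ee-1)}{N-28}\le\frac{50}N.\qedhere
\]
\end{proof}

To compare the factors that belong to distinct discs $D,D'\in\cD$, we set
$$
\kappa(D,D'):=\frac{\|L_{D'}\|_D^2}{\|q_D\|_{D'}^2}.
$$

\begin{lemma}\label{lem:step}
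If $\kappa:=\kappa(D,D')\le2$, then $L_{D'}=\alpha(L_D+K)$, where $\alpha\ne0$, $K$ is tangent at $D$, and $\|K\|_D^2\le2(\kappa-1)$. In particular, $\kappa\ge1$.
\end{lemma}
\begin{proof}
Write $L_{D'}=\alpha L_D+M$, with $\alpha=L_{D'}(q_D)$ and $M$ tangent at $D$. If $K'$ is tangent at $D'$, two applications of Lemma \ref{lem:opt}(i) give
$$
K'(q_D)=\lambda\Big(\frac{uK'}{L_D}\Big)=\lambda\Big(\frac{uK'(\alpha L_D+M)}{L_DL_{D'}}\Big)=\lambda\Big(\frac{uMK'}{L_DL_{D'}}\Big).
$$
By Lemma \ref{lem:opt}(ii), the distance from $q_D$ to $\bbC q_{D'}$ in the norm of $D'$ is therefore at most $\|M\|_D/N$. Consequently,
$$
|\alpha|^2+\|M\|_D^2=\kappa\|q_D\|_{D'}^2\le\kappa|\alpha|^2+\frac{\kappa}{N^2}\|M\|_D^2\le\kappa|\alpha|^2+\frac12\|M\|_D^2 .
$$
Thus $\|M\|_D^2\le2(\kappa-1)|\alpha|^2$. Since $L_{D'}\ne0$, we have $\alpha\ne0$, and we take $K=M/\alpha$.
\end{proof}

The next result is the main estimate. Its constant does not depend on the lengths of the chains of discs, because the numbers $\kappa$ telescope along them.

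\begin{proposition}\label{prop:local}
Let $v:=u/L_{D_0}\in\bbH_k$ and $q:=q_{D_0}$. Then $\lambda(Lv)=L(q)$ for all $L\in\bbH_1$, and
\begin{equation}\label{eq:local}
\|Q_\ell v\|^2<|q(x_\ell)|^2+\frac{200}N\|q\|_{D_\ell}^2,\qquad1\le\ell\le m .
\end{equation}
\end{proposition}
\begin{proof}
The first assertion is Lemma \ref{lem:opt}(i). For the second, fix $\ell$ and join $D_0$ to $D_\ell$ by a path of distinct discs in $\cD$. If $\ell=1$, descend through the discs about $x_1$. If $\ell\ge2$, the path has three parts: descend through the discs about $x_1$ to the largest radius used at $x_\ell$; move to the disc of that radius about $x_\ell$; and descend to $D_\ell$. We claim that, on each part, the numbers $\kappa$ of consecutive discs are at most $2$, and so is their product.

Consider first a descending part. Write $\|\cdot\|_j$ for the norm of the disc with the given center and radius $r_j$, whether or not that disc belongs to $\cD$. When it does, write $L_j$ and $q_j$ for its form and its polynomial. If $c_i$ are the Taylor coefficients of $q_{j+1}$ at the center, then $L_{j+1}$ maps a polynomial with Taylor coefficients $p_i$ to $\sum_ip_i\bar c_ir_{j+1}^{2i}$. Since $r_{j+1}^2=r_jr_{j+2}$,
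$$
\|L_{j+1}\|_j^2=\sum_i|c_i|^2\frac{r_{j+1}^{4i}}{r_j^{2i}}=\|q_{j+1}\|_{j+2}^2 .
$$
So the step from $r_j$ to $r_{j+1}$ has $\kappa=\mu_{j+1}/\mu_j$, where $\mu_j:=\|q_j\|_{j+1}^2$. As $\|q_j\|_j=1$ and $(r_{j+1}/r_j)^{2d}=\frac12$, every $\mu_j$ lies in $[\frac12,1]$. This proves the claim for descending parts.

In the remaining step the discs have the same radius $r\ge6d|x_\ell-x_1|$. Differentiation has norm at most $d/r$ on $\bbP_d$, so translation by $\pm(x_\ell-x_1)$ has norm at most $\ee^{1/6}$. The two norms thus differ by a factor of at most $\ee^{1/6}$, and $\kappa\le\ee^{2/3}<2$. The claim is proved.

Lemma \ref{lem:step} now applies to every step $D\to D'$ of the path and gives $L_{D'}=\alpha_D(L_D+K_D)$. All the $\kappa$ are at least $1$, so on each part $\sum(\kappa-1)\le\prod\kappa-1\le1$. Hence $\sum\|K_D\|_D^2\le6$ over the whole path. Put $\alpha=\prod\alpha_D\ne0$. For $K$ tangent at $D_\ell$, the following product over the steps of the path telescopes:
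$$
u\,\Big(1+\frac K{L_{D_\ell}}\Big)\prod\Big(1+\frac{K_D}{L_D}\Big)=\frac{(L_{D_\ell}+K)\,v}{\alpha}.
$$
By Lemma \ref{lem:opt}(iii), this lies within $\delta$ of $u$ whenever $\|K\|_{D_\ell}\le1$. Taking $K=0$, and then comparing $K$ with $-K$, we obtain
\begin{equation}\label{eq:two}
\|L_{D_\ell}v-\alpha u\|\le\delta|\alpha|,\qquad\|Kv\|\le\delta|\alpha|\,\|K\|_{D_\ell}.
\end{equation}
Pairing with $u$ in the first inequality gives $|L_{D_\ell}(q)-\alpha|\le|\alpha|/4$. Therefore $|\alpha|\le\frac43\|q\|_{D_\ell}$.

Finally, write $Q_\ell=\beta L_{D_\ell}+K$ with $K$ tangent at $D_\ell$, so that $|\beta|^2+\|K\|_{D_\ell}^2=1$. By \eqref{eq:two}, $\|Q_\ell v-\alpha\beta u\|\le\sqrt2\,\delta|\alpha|$. Hence
$$
\|Q_\ell v\|^2=|\lambda(Q_\ell v)|^2+\min_{c\in\bbC}\|Q_\ell v-cu\|^2\le|q(x_\ell)|^2+\frac{100}N\cdot\frac{16}9\|q\|_{D_\ell}^2 .
$$
Since $q\not\equiv0$, this implies \eqref{eq:local}.
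\end{proof}

\subsection{Poles close to the nodes}
The last term in \eqref{eq:local} is small relative to $|q(x_\ell)|^2$ unless $q$ has a zero very near $x_\ell$. Such a zero can be used to cancel the error at that node. This is the only step that restricts the numerator degrees.

\begin{lemma}\label{lem:correct}
Let $d\le1+\min_{i,j}n_{ij}$ and $\eta>0$. Suppose that $p_{ij}\in\bbP_{n_{ij}}$, $q\in\bbP_d$, and that the residuals $G_\ell:=F(x_\ell)q(x_\ell)-P(x_\ell)$ satisfy
\begin{equation}\label{eq:almost}
\|G_\ell\|_{\F}^2<\eta\Big(|q(x_\ell)|^2+\frac\epsilon{20}\|q\|_{D_\ell}^2\Big),\qquad1\le\ell\le m .
\end{equation}
Then the correction \eqref{eq:R} below produces $R\in\scrR_{(s,t)}$ with $e(R)\le(1+\epsilon)\eta$.
\end{lemma}
\begin{proof}
The inequalities \eqref{eq:almost} are strict. After adding a small constant to $q$ if necessary, we may assume that $q$ has no zero in $\cX$.

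Let $\rho_\ell\le\epsilon\sigma_\ell/(60d^2)$ be the radius of $D_\ell$. Factor $q=\pi_\ell\tilde q_\ell$, where $\pi_\ell$ is the monic polynomial, of degree $\nu_\ell$, formed from the zeros of $q$ within distance $d\rho_\ell$ of $x_\ell$. On the boundary of $D_\ell$ we have $|\pi_\ell|\le(2d\rho_\ell)^{\nu_\ell}$ and $|\tilde q_\ell|\le(1+1/d)^d|\tilde q_\ell(x_\ell)|$. Thus
\begin{equation}\label{eq:qbound}
|q(x_\ell)|\le\|q\|_{D_\ell}\le\ee\,(2d\rho_\ell)^{\nu_\ell}|\tilde q_\ell(x_\ell)| .
\end{equation}
The discs $|x-x_\ell|\le d\rho_\ell$ are disjoint, so $J:=\{\ell:\nu_\ell\ge1\}$ has at most $d$ elements. Define
\begin{equation}\label{eq:R}
R(x):=\frac{P(x)}{q(x)}+\sum_{\ell\in J}\frac{G_\ell}{\tilde q_\ell(x_\ell)\,\pi_\ell(x)} .
\end{equation}
For $\ell\in J$ we have $1/\pi_\ell=\tilde q_\ell/q$ and $\deg\tilde q_\ell\le d-1\le n_{ij}$. Hence $R\in\scrR_{(s,t)}$.

At $x_\ell$, the $\ell$th term of the sum equals $G_\ell/q(x_\ell)$, which is the error of $P/q$ there. At any other node, $|\pi_\ell|\ge(\sigma_\ell/2)^{\nu_\ell}$. By \eqref{eq:almost} and \eqref{eq:qbound}, the term then has norm at most
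$$
\ee\sqrt{\eta\,(1+\epsilon/20)}\,\Big(\frac{4d\rho_\ell}{\sigma_\ell}\Big)^{\nu_\ell}\le\frac{\epsilon\sqrt\eta}{5d}.
$$
So $\|F(x_\ell)-R(x_\ell)\|_{\F}\le\epsilon\sqrt\eta/5$ for $\ell\in J$. For $\ell\notin J$, \eqref{eq:qbound} gives $\|q\|_{D_\ell}\le\ee|q(x_\ell)|$, whence
$$
\|F(x_\ell)-R(x_\ell)\|_{\F}\le\sqrt\eta\Big(\sqrt{1+\ee^2\epsilon/20}+\frac\epsilon5\Big)\le\sqrt\eta\Big(1+\frac{2\epsilon}5\Big).
$$
It remains to note that $(1+2\epsilon/5)^2\le1+\epsilon$.
\end{proof}

\section{Strong duality}\label{sec:strong}
We can now state the counterpart of \cite[Theorem 4.1]{zzzh} in which nothing is assumed about the data or the dual solution. The existence of a minimax approximant is not required. The range of degrees contains the range $1\le d\le\min_{i,j}n_{ij}$, for which \cite[Theorem 2.2]{zzzh} justifies the linearization of \eqref{eq:best}. For $d=0$ there is no gap at level zero \cite[Theorem 4.2]{zzzh}.

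\begin{theorem}\label{thm:main}
Let $1\le d\le1+\min_{i,j}n_{ij}$ and $0<\epsilon\le1$, and let
\begin{equation}\label{eq:level}
k\ge10^5\,\frac d\epsilon\Big(\Lambda(\cX)+m\log_2\frac{2d}\epsilon\Big).
\end{equation}
Then the following hold for all $s,t$ and all data $F(x_1),\dots,F(x_m)\in\bbC^{s\times t}$.
\begin{itemize}
\item[(i)] $d_k^*\le\eta_\infty\le(1+\epsilon)\,d_k^*$.
\item[(ii)] Suppose $\eta_\infty>0$, and let $W^*$ be any maximizer of \eqref{eq:dual}. There are $v\in\bbH_k$ and an eigenvector $\bc^*$, satisfying $A_{W^*}\bc^*=d_k^*B_{W^*}\bc^*$, such that the contraction of $\bc^*$ by $v$, corrected as in Lemma \ref{lem:correct}, is an approximant $R\in\scrR_{(s,t)}$ with
$$e(R)\le(1+\epsilon)\,d_k^*\le(1+\epsilon)\,\eta_\infty .$$
\end{itemize}
\end{theorem}
\begin{proof}
Put $N=\lceil4000/\epsilon\rceil$. By \eqref{eq:count} and \eqref{eq:level}, $k\ge N|\cD|$. Apply the construction of Section \ref{sbsec:product} to the semi-inner product of Proposition \ref{prop:mult}(i), and let $v$ and $q$ be as in Proposition \ref{prop:local}. By \eqref{eq:sip}, the functional $\lambda=\langle\,\cdot\,,u\rangle$ on $\bbV_k$ equals $\lambda_{\bc^*}$, where
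$$
\bc^*=\sum_\mu\overline{\lambda_{\bc_\mu}(u)}\,\bc_\mu .
$$
This vector is nonzero because $\lambda(u)=1$, and it is a null vector of $A_{W^*}-d_k^*B_{W^*}$.

By Proposition \ref{prop:local}, the contraction of $\bc^*$ by $v$ has denominator $q$. Call its numerator $P$. From \eqref{eq:contraction}, the Cauchy--Schwarz inequality and \eqref{eq:relaxed}, we get
$$
\|F(x_\ell)q(x_\ell)-P(x_\ell)\|_{\F}^2=\sum_{i,j}|\langle E_{\ell ij}v,u\rangle|^2\le\sum_{i,j}\|E_{\ell ij}v\|^2\le d_k^*\|Q_\ell v\|^2 .
$$
Since $200/N\le\epsilon/20$, it follows from \eqref{eq:local} that \eqref{eq:almost} holds for every $\eta>0$ with $\eta\ge d_k^*$. Lemma \ref{lem:correct} gives $\eta_\infty\le(1+\epsilon)\eta$ for all such $\eta$. With Theorem \ref{thm:weak}, this proves (i). If $\eta_\infty>0$, then $d_k^*>0$ by (i), and the choice $\eta=d_k^*$ proves (ii).
\end{proof}

\begin{corollary}\label{cor:iff}
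Let $1\le d\le1+\min_{i,j}n_{ij}$.
\begin{itemize}
\item[(i)] For fixed $\cX$ and $d$, we have $\eta_\infty-d_k^*=O(k^{-1}\log k)\,\eta_\infty$ as $k\to\infty$, uniformly in $F$, $s$, $t$ and $n_{ij}$.
\item[(ii)] An approximant $R\in\scrR_{(s,t)}$ solves \eqref{eq:best} if and only if $e(R)=\sup_{k\ge0}d_k^*$.
\end{itemize}
\end{corollary}
\begin{proof}
For large $k$, \eqref{eq:level} holds with $\epsilon=Ck^{-1}\log k$, where $C$ depends only on $\cX$ and $d$. This gives (i). In particular $\sup_kd_k^*=\eta_\infty$, which gives (ii).
\end{proof}

Condition \eqref{eq:cond} is the special case of (ii) in which the supremum is already reached at $k=0$.

The pencil $(A_W,B_W)$ has order $n\binom{k+d}{d}+\binom{k+d+1}{d}$, and deciding whether $d_k^*\ge\eta$ is a semidefinite feasibility problem. For fixed $d$, its size at the level \eqref{eq:level} is polynomial in $n$, $m$, $\Lambda(\cX)$ and $1/\epsilon$. The growth with $d$ is exponential. In this connection we note that the related $H_\infty$ approximation problem is NP-hard when the degree is part of the input \cite{ghha}.

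\begin{example}\label{eg:nodes}
For any nodes, $\Lambda(\cX)\le m\log_2\big(\max_{j,\ell}|x_j-x_\ell|/\min_\ell\sigma_\ell\big)$. Thus $\Lambda(\cX)=O(m\log m)$ for equispaced points, Chebyshev points and roots of unity. For $x_\ell=\gamma^{\ell-1}x_1$ with $\gamma>1$, we have $\sigma_\ell\ge(1-1/\gamma)|x_\ell|$, $\varrho_1\le\gamma^{m-1}|x_1|$, and $\varrho_\ell\le|x_\ell|$ for $\ell\ge2$. Hence $\Lambda(\cX)\le m\log_2\frac{\gamma^2}{\gamma-1}$.
\end{example}

\section{A lower bound for the level}\label{sec:lower}
For fixed $d$ and $\epsilon$, the level \eqref{eq:level} is $O(m+\Lambda(\cX))$. We now show that this order cannot be lowered, even for $d=\epsilon=1$. In the example, a relaxed solution spreads one pole over about $k$ scales, while an actual pole cannot be placed at any of them.

\begin{theorem}\label{thm:lower}
For every $k\ge0$ there is a problem \eqref{eq:best} with $s=t=1$ and $n_{11}=d=1$ such that
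$$
m\le51200(k+9),\qquad\Lambda(\cX)\le9m,\qquad\eta_\infty>2d_k^* .
$$
\end{theorem}
\begin{proof}
Let $\tau=\pi/200$. Take as nodes the points $\exp(\tau(j+{\tt i}l))$, where $j$ and $l$ are integers with $|j|\tau\le k+9$ and $0\le l<400$. Then $m\le51200(k+9)$. Let $x_1$ lie on the innermost circle. Since $\sigma_\ell\ge\tau|x_\ell|/2$ and $4/\tau\le2^8$, we have $\varrho_\ell/\sigma_\ell\le2^8$ for $\ell\ge2$, and $\varrho_1/\sigma_1\le2^8\ee^{2(k+9)}$. Hence $\Lambda(\cX)\le9m$. The data are
$$
f(x)=\begin{cases}-2,&|x|\le\ee^{-k-4},\\ 2,&|x|\ge\ee^{k+4},\\ 0,&\text{otherwise}.\end{cases}
$$

We first show that $d_k^*<3/2$. Give $\bbH_{k+1}$ the inner product in which the monomials $u_j=b_0^jb_1^{k+1-j}$ are orthogonal and $\|u_{j+1}\|/\|u_j\|=\gamma_j:=\ee^{2j-k}$ for $0\le j\le k$. Extend it to a semi-inner product on $\bbV_k$ by substituting $p(x)=b_1x-b_0$. For $0\ne v=\sum_{j=0}^ky_jb_0^jb_1^{k-j}/\|u_j\|$, we have
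$$
\|b_1v\|^2=\sum_j|y_j|^2,\qquad\|b_0v\|^2=\sum_j\gamma_j^2|y_j|^2 .
$$
Consequently $\ee^{-k}\le\|b_0v\|/\|b_1v\|\le\ee^k$, and
$$
|\langle b_0v,b_1v\rangle|\le\sum_{j<k}\gamma_j|y_j||y_{j+1}|=\ee^{-2}\sum_{j<k}|y_j|\,\gamma_{j+1}|y_{j+1}|\le\ee^{-2}\|b_0v\|\|b_1v\| .
$$
At a node $x$, the denominator is $Q=b_0+xb_1$ and the residual is $E=(f(x)+1)b_0+(f(x)-1)xb_1$. If $f(x)=0$, the last estimate gives
$$
\frac{\|Ev\|^2}{\|Qv\|^2}\le\frac{1+\ee^{-2}}{1-\ee^{-2}}<\frac32 .
$$
If $f(x)=2$, then $E=3b_0+xb_1$ and $\|b_0v\|\le\ee^{-4}\|xb_1v\|$. If $f(x)=-2$, then $E=-b_0-3xb_1$ and $\|xb_1v\|\le\ee^{-4}\|b_0v\|$. In both cases the ratio is at most $(1+3\ee^{-4})^2/(1-\ee^{-4})^2<3/2$. Proposition \ref{prop:mult}(ii) now gives $d_k^*<3/2$.

Next, suppose that $r$ is of type $(1,1)$ and $|f-r|\le7/4$ on $\cX$. Then $r$ is not constant, and $|r|\le4$ on $\cX$. The nodes are invariant under $x\mapsto1/x$, and $f(1/x)=-f(x)$. Replacing $r(x)$ by $-r(1/x)$ if necessary, we may assume that
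$$
r(x)=c_0+\frac c{x-z},\qquad|z|\le1 .
$$
Put $\omega=\max\{|z|,\ee^{-k-4}\}$. We choose three nodes.
\begin{itemize}
\item Let $y$ be any node with $f(y)=2$. Then $|y-z|\ge1\ge\omega$.
\item The outermost circle of nodes on which $f=-2$ has radius at least $\ee^{-k-4-\tau}$, and its nodes come in opposite pairs. So it contains a node $y'$ with $|y'-z|\ge\max\{|y'|,|z|\}\ge\omega/2$.
\item There is a node $y''$ with $|y''-z|\le\tau\omega$. If $z$ is inside the innermost circle, any node on that circle will do, since $2\ee^{-5+\tau}<\tau$. Otherwise $\log z$ is within $\tau/\sqrt2$ of a logarithm of a node, and $\ee^{\tau/\sqrt2}-1<\tau$.
\end{itemize}
From $\frac12\le|r(y)-r(y')|\le3|c|/\omega$ we get $|c|\ge\omega/6$. But then
$$
8\ge|r(y'')-r(y)|\ge\frac{|c|}\omega\Big(\frac1\tau-1\Big)\ge\frac16\Big(\frac{200}\pi-1\Big)>10,
$$
a contradiction. Hence $\eta_\infty\ge49/16>2d_k^*$.
\end{proof}

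By Theorem \ref{thm:weak}, the same data leave this gap at every level below $k$, including the dual problem \eqref{eq:d0}.

\section{Conclusions}\label{sec:concl}
The dual problem of \cite{zzzh} certifies and produces a best approximant when a condition of Ruttan type holds. We have shown that weights depending polynomially on the common denominator remove the need for that condition, up to any prescribed relative accuracy.
\begin{itemize}
\item Duality: for $1\le d\le1+\min_{i,j}n_{ij}$, the dual values increase to $\eta_\infty$ at a rate independent of the data, the matrix size and the numerator degrees.
\item Recovery: a near-best approximant is obtained by contracting an eigenvector of the optimal pencil and correcting the result at no more than $d$ nodes.
\item Sharpness: for $d=\epsilon=1$, the least level that works for all problems with $m+\Lambda(\cX)\le M$ has order exactly $M$.
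\end{itemize}
Strong duality is proved in the limit, and we do not claim equality at a finite level. We do not know whether the dependence on $d$ and $\epsilon$ in \eqref{eq:level} is optimal, or whether the term $\Lambda(\cX)$ can be dropped. The constants have not been optimized, and the recovery step involves the nonconvex maximization \eqref{eq:u}. A Lawson-type iteration for the matrix weights and a numerical study of the low levels are left for future work.

\end{document}
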